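\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The Life Cycle of a Two-Sided Data Market Platform:\\ An Oscillation Theorem and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo, Yang and Huang (2026) observed numerically that a data platform goes through a life cycle: its value and its acquisition price rise and then fall with the data stock, and purchases stop beyond a cut-off. We determine exactly which laws of the batch size guarantee each feature, for all discount rates and without concavity. The value function is single-peaked for all single-peaked operating profits and nondecreasing provider intensities if and only if the law has decreasing failure rate. With constant intensities, the acquisition price is single-peaked for all single-peaked marginal profits if and only if the law is exponential. A cut-off is optimal for all single-peaked profits and all bounded Lipschitz intensities if and only if the law is exponential, when data depreciate, or has increasing failure rate, when they do not. For exponential batches we prove a Sturm-type theorem for the nonlocal HJB equation: if the provider intensity is nondecreasing and not too steep, every oscillation of the optimal price is matched by one at least as large of an explicit myopic price.

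\medskip
\noindent\textbf{Keywords:} Dynamic pricing, data platform, jump-diffusion, oscillation theorem, failure rate, log-concavity.

\noindent\textbf{MSC 2020:} 93E20; 60K05; 45K05.
\end{abstract}

\section{Introduction}

A data platform buys records from their owners and sells products built on the accumulated stock. Sales do not deplete this stock, so the main dynamic decision is how much to bid for new data. While the stock is small, data have increasing returns, because they both improve the product and attract customers. Later, quality saturates and storage costs take over. Operating profit is therefore typically convex at first and concave afterwards, and concave dynamic programming does not describe the optimal bid.

\citet{BYH26} model this problem in continuous time. The stock is an Ornstein--Uhlenbeck process with upward jumps. Each jump is a batch of data, and the rate of jumps depends on the stock and on the bid. They show that the value function is a classical solution of an integro-differential Hamilton--Jacobi--Bellman (HJB) equation. Their economic conclusions come from a numerical example: the value function and the acquisition price have an inverted-U shape, purchases cease above some stock level, and stronger demand raises the price paid to providers. They interpret this as the life cycle of a platform. It remained open whether these patterns are properties of the model or only of the example.

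General results on the shape of value functions mostly concern properties that are stable under addition, such as monotonicity and convexity; see \citet{SM02} and, for state-dependent Poisson arrivals, \citet{H21}. Single-peakedness is stable neither under sums nor under suprema. Single-peaked optimal prices have been obtained in inventory models by \citet{CZ06} for Poisson demand and by \citet{Y17} for Brownian demand. For platforms, \citet{EC26} derive an optimal target size when servers join one at a time. In these works the price or admission decision acts through a drift or through unit steps, and so cannot make the state skip over a peak.

The classical tools for counting peaks are total positivity (\citealp{K68}) and the Sturm theory of lap numbers (\citealp{M82}). Both are tied to local dynamics. In particular, total positivity of a transition function essentially forces continuous paths (\citealp{KM59}). For processes with jumps, it is well known that exponential jumps reduce integro-differential equations to differential ones (e.g., \citealp{KW03}), and that log-convex jump tails give simple optimal dividend strategies (\citealp{LR10}). We are not aware of an oscillation theorem for HJB equations with controlled batch arrivals.

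In this paper we characterize the batch laws under which each feature of the life cycle is guaranteed. Write $r$ for the operating profit, $\lambda$ for the provider intensity and $\delta$ for the depreciation rate. Under the regularity conditions of Assumption \ref{ASS}, the feature in the first column below holds in all markets of the second column \emph{if and only if} the batch law is as in the third. The discount rate and the volatility range over all positive values.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Feature & Markets & Batch law & Theorem\\
\midrule
single-peaked value & $r$ single-peaked, $\lambda$ nondecreasing & decreasing failure rate & \ref{thm:value}\\
single-peaked price & $r'$ single-peaked, $\lambda$ constant & exponential & \ref{thm:osc}, \ref{thm:converse}\\
cut-off & $r$ single-peaked, $\delta>0$ & exponential & \ref{thm:cutoff}\\
cut-off & $r$ single-peaked, $\delta=0$ & increasing failure rate & \ref{thm:cutoff}\\
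\bottomrule
\end{tabular}
\end{center}

For exponential batches we prove more. If $r$ is locally Lipschitz and $\lambda$ is nondecreasing and not too steep, then every zigzag of the optimal price is matched by a zigzag, at least as large, of a myopic price that is computed pointwise from the primitives. Moreover, the price curves of two markets that differ only in their operating profits cross at most as often as the difference of the profits changes direction. The computations of \citet{BYH26} use exponential batches. Our results prove the patterns they observe under explicit conditions on the parameters, and show that no other batch law guarantees them all.

The idea behind the oscillation theorem is to study a solution \emph{after one jump}. For exponential batches, the nonlocal term has a fixed sign on each interval where this averaged function is monotone, so that a local maximum principle applies there. For the converse we linearize the HJB equation. The theorem of \citet{I56} turns single-peaked prices into the log-concavity of a family of densities, and a renewal argument shows that only the exponential law has this property.

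Section \ref{sec:model} sets up the model and a maximum principle. Section \ref{sec:value} treats the value function. Section \ref{sec:price} contains the oscillation theorem and its converse, and Section \ref{sec:cutoff} deals with cut-offs. Section \ref{sec:example} applies the results to the example of \citet{BYH26}.

\section{Problem Formulation}\label{sec:model}

We recall the model of \citet{BYH26}, writing $\lambda$ and $\mu$ for their $\lambda^{\rm dp}$ and $\mu^{\rm dp}$.

$\bullet$ \textbf{Data acquisition:} At stock level $x$, providers arrive at rate $\lambda(x)$. A provider accepts the unit price $p$ with probability $\mu(p)$ and then delivers a batch with law $\nu$. Let $W$ be a Brownian motion and $\mathcal N$ an independent Poisson random measure with intensity $ds\,\nu(dy)\,dv$. The stock takes values in $\R$ and satisfies
\[
X_t=x-\int_0^t\delta X_s\,ds+\sigma W_t+\int_0^t\!\int_{\R_+^2}y\,{\bf1}_{\{v\le\lambda(X_{s-})\mu(p_s)\}}\,\mathcal N(ds,dy,dv).
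\]
We put $\bar y:=\int y\,\nu(dy)$, $\bar\nu(y):=\nu((y,\infty))$ and $\bar\lambda:=\sup\lambda$.

$\bullet$ \textbf{Data monetization:} The selling price $q$ earns revenue at rate $\lambda^{\rm c}(x)q(1-\mu^{\rm c}(q/g(x)))$. Here $\lambda^{\rm c}$ is the consumer intensity, $g$ is the quality, and $\mu^{\rm c}$ is the distribution function of willingness to pay. As $q$ does not affect $X$, it can be optimized pointwise. After subtracting the operating cost $\Phi$, this leaves the \emph{operating profit}
\[
r(x):=\kappa\lambda^{\rm c}(x)g(x)-\Phi(x),\qquad \kappa:=\max_{q\ge0}q(1-\mu^{\rm c}(q)).
\]

The value function is
\begin{equation}\label{eq:V}
V(x):=\sup_p\E_x\left[\int_0^\infty e^{-\rho t}\big(r(X_t)-\bar y\lambda(X_t)\mu(p_t)p_t\big)dt\right],
\end{equation}
where $p$ ranges over nonnegative predictable processes with $\E\int_0^tp_s\,ds<\infty$ for all $t$. Let $C_m$ denote the continuous functions on $\R$ that are $O(1+|x|^m)$. The following assumption is in force throughout.

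\begin{assumption}\label{ASS}
\begin{enumerate}
\item[\rm(i)] $\rho>0$, $\sigma>0$, $\delta\ge0$, and $\lambda:\R\to\R_+$ is bounded and Lipschitz.
\item[\rm(ii)] $\nu$ is a probability measure on $(0,\infty)$. For some $m\ge1$, we have $r\in C_m$ and $\int y^{2m}\nu(dy)<\infty$.
\item[\rm(iii)] $\mu$ is a continuous distribution function with $\mu(0)=0$. On $(0,b)$, where $b:=\inf\{p:\mu(p)=1\}\le\infty$, it has a positive continuous derivative, and $p+\mu(p)/\mu'(p)$ is strictly increasing.
\end{enumerate}
\end{assumption}

We regard $\nu$ and $\mu$ as fixed, and call $(r,\lambda,\rho,\delta,\sigma)$ a \emph{market}.

\begin{remark}
Unlike \citet{BYH26}, we allow $\delta=0$ and do not require $\rho$ to be large. Every $r\in C_m$ is an operating profit: take $g\equiv1$, $\Phi=C(1+|x|^m)$ with $C$ large, and $\lambda^{\rm c}=(r+\Phi)/\kappa$. An atom of $\nu$ at $0$ would only rescale $\lambda$.
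\end{remark}

Let $H(c):=\max_{p\ge0}\mu(p)(c-p)$. The function $p+\mu(p)/\mu'(p)$ tends to $0$ as $p\downarrow0$, since otherwise $\log\mu$ would be bounded near $0$. The unique maximizer $\hat p(c)$ is the inverse of this function, truncated to $[0,b]$. Thus $\hat p$ is continuous and nondecreasing, vanishes exactly on $(-\infty,0]$, and is strictly increasing on a right neighborhood of $0$. Also $H\in C^1(\R)$, $H(0)=0$ and $H'=\mu\circ\hat p\in[0,1]$. With the operators
\[
\A u(x):=\tfrac12\sigma^2u''(x)-\delta xu'(x),\qquad \Delta u(x):=\int_0^\infty\big(u(x+y)-u(x)\big)\nu(dy),
\]
the HJB equation reads
\begin{equation}\label{eq:HJB}
\rho V=\A V+r+\bar y\lambda H(z),\qquad z:=\Delta V/\bar y .
\end{equation}
The function $z$ is the shadow price of a unit of data.

The next lemma is routine. For large $\rho$, its first assertion is due to \citet{BYH26}. We include a proof to cover our range of parameters.

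\begin{lemma}\label{lem:basic}
The value function is the unique solution of \eqref{eq:HJB} in $C^2\cap C_m$, and the feedback price $p^*:=\hat p\circ z$ is optimal. Moreover, $V'\in C_m$. With the other data fixed, the following hold.
\begin{enumerate}
\item[\rm(a)] $V$ is monotone in $r$, and $\|V_1-V_2\|_\infty\le\|r_1-r_2\|_\infty/\rho$.
\item[\rm(b)] If $r_n\to r$ locally uniformly and $|r_n|\le C(1+|x|^m)$, then $V_n\to V$ and $z_n\to z$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in\{m,2m\}$ let $w_j(x):=(K^2+x^2)^{j/2}$. Then $xw_j'\ge0$, $|w_j''|\le Cw_j/K^2$ and $w_j(x+y)\le(1+y/K)^jw_j(x)$. Hence, given $\varepsilon>0$ and $\bar a<\infty$, for large $K$ we have
\begin{equation}\label{eq:lyap}
\A w_j\le\varepsilon w_j,\qquad a\Delta w_j\le\varepsilon w_j\quad\text{for all }a\in[0,\bar a].
\end{equation}
Take $\varepsilon=\rho/4$ and $\bar a=\bar\lambda$. Let $R_\gamma$ be the resolvent of the diffusion generated by $\A$. For $h\in C_m$, the function $R_\gamma h$ is the unique solution of $(\gamma-\A)u=h$ in $C^2\cap C_m$. So the solutions of \eqref{eq:HJB} in this class are the fixed points of
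\[
u\mapsto R_{\rho+\bar\lambda}\big(r+\bar\lambda u+\bar y\lambda H(\Delta u/\bar y)\big).
\]
If $u$ changes by $d$, the bracket changes by $(\bar\lambda-a)d+a\int d(\cdot+y)\nu(dy)$ for a function $a$ with values in $[0,\bar\lambda]$. By \eqref{eq:lyap}, the map is a contraction on $C_m$ for the norm $\sup|u|/w_m$, with constant $(\bar\lambda+\varepsilon)/(\bar\lambda+\rho-\varepsilon)$. Let $v$ be its fixed point.

By \eqref{eq:lyap} again, $e^{-\rho t/2}w_{2m}(X_t)$ is a supermartingale under every policy. Hence $\E_x[v(X_\tau)^2]\le C_xe^{\rho T/2}$ for stopping times $\tau\le T$. We may therefore apply It\^o's formula to $e^{-\rho t}v(X_t)$, remove the localization, and let $T\to\infty$. This shows that $v$ dominates the payoff of every policy, with equality for the feedback $\hat p(\Delta v/\bar y)$. The state process of this feedback is constructed from one jump to the next, as the jump rate is bounded. It is admissible because $\hat p(c)\le c^+$. Thus $v=V$.

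Part (a) follows from \eqref{eq:V}. So does the bound $|V_n-V|\le(2/\rho)\|(r_n-r)/w_{2m}\|_\infty w_{2m}$, which gives (b).

Finally, $\A V\in C_m$ and $(e^{-\delta x^2/\sigma^2}V')'=2\sigma^{-2}e^{-\delta x^2/\sigma^2}\A V$. For $x\ge0$, integrate this from $x$ to a point $x'\in[x,x+1]$ with $V'(x')=V(x+1)-V(x)$. We get $|V'(x)|\le|V'(x')|+2\sigma^{-2}\sup_{[x,x+1]}|\A V|$. The case $x\le0$ is symmetric, so $V'\in C_m$.
\end{proof}

We shall use linear equations of the form
\begin{equation}\label{eq:lin}
\gamma(u-f)=\A u+a\Delta u\quad\text{a.e. on }\R .
\end{equation}
It is always understood that $u\in C^1\cap C_m$ has a locally Lipschitz derivative, and that $\gamma,a,f$ are real functions on $\R$ with $\inf\gamma>0$ and with $a$ bounded and nonnegative.

\begin{lemma}\label{lem:max}
Let $u$ satisfy \eqref{eq:lin}. Let $I$ be an open interval such that either $\sup I=\infty$ or $a\Delta u\le0$ on $I$. If $f\le c$ on $I$ and $u\le c$ at the finite endpoints of $I$, then $u\le c$ on $I$.
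\end{lemma}

\begin{proof}
In the second case replace $a$ by $0$. In both cases $\gamma(u-c)\le\A u+a\Delta u$ a.e.\ on $I$. By \eqref{eq:lyap} we can choose $w=w_{2m}$ with $\A w+a\Delta w\le\gamma w$. For $\epsilon>0$, the function $v:=u-c-\epsilon w$ then satisfies $\gamma v\le\A v+a\Delta v$ a.e.\ on $I$.

If $v$ is positive somewhere in $I$, it attains a positive maximum over $I$ at some $x_0\in I$. There $v'(x_0)=0$, and in the first case $\Delta v(x_0)\le0$. As $v$, $v'$ and $\Delta v$ are continuous, it follows that $v''>0$ a.e.\ near $x_0$. This is impossible at a maximum. Now let $\epsilon\downarrow0$.
\end{proof}

\begin{definition}
\begin{enumerate}
\item[\rm(i)] A function $h$ is \emph{single-peaked} if there are no $t_1<t_2<t_3$ with $h(t_1)>h(t_2)<h(t_3)$. It has \emph{no second rise} if there are no $t_0<t_1<t_2<t_3$ with $h(t_0)<h(t_1)>h(t_2)<h(t_3)$.
\item[\rm(ii)] The law $\nu$ has \emph{decreasing failure rate} (DFR) if
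\begin{equation}\label{eq:DFR}
\bar\nu(s+t)\,\bar\nu(s')\le\bar\nu(s)\,\bar\nu(s'+t)\qquad\text{for all }0\le s<s',\ t>0.
\end{equation}
It has \emph{increasing failure rate} (IFR) if the reverse inequality always holds.
\end{enumerate}
\end{definition}

Both properties in (i) pass to pointwise limits. A continuous single-peaked function has a mode in $[-\infty,\infty]$; it is nondecreasing to the left of the mode and nonincreasing to the right. Lomax laws and mixtures of exponential laws are DFR. Point masses, uniform laws and Erlang laws are IFR. Only the exponential laws are both. By Fubini's theorem,
\begin{equation}\label{eq:fub}
\Delta h(x)=\int_x^\infty\bar\nu(v-x)\,dh(v)
\end{equation}
whenever $h\in C_m$ is single-peaked or has a derivative in $C_m$.

\section{Shape of the Value Function}\label{sec:value}

In this section we show that the inverted-U shape of $V$ is governed by the DFR property. The main step is a comparison of the shadow prices at a peak of $V$ and at a later trough.

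\begin{lemma}\label{lem:DFR}
Let $\nu$ be DFR. Suppose that $r$ is single-peaked and $\lambda$ is nondecreasing on $[\ell,\infty)$, and that $V(x)\to-\infty$ as $x\to\infty$. Then $V$ has no second rise on $[\ell,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{eq:HJB},
\begin{equation}\label{eq:ext}
r\ge\rho V-\bar y\lambda H(z)\ \text{ at local maxima of }V,\qquad r\le\rho V-\bar y\lambda H(z)\ \text{ at local minima}.
\end{equation}
Suppose that $\ell\le t_0<t_1<t_2<t_3$ and $V(t_0)<V(t_1)>V(t_2)<V(t_3)$. Let $\bar x$ maximize $V$ on $[t_0,\infty)$. Then $\bar x>t_0$ and $z(\bar x)\le0$, so $r(\bar x)\ge\rho V(\bar x)$.

{\it Step 1: $V$ is nonincreasing on $[\bar x,\infty)$.} Otherwise $V$ has a local minimum point $x'>\bar x$ with $V(x')<V(x'')$, where $x''$ maximizes $V$ on $[x',\infty)$. Since $z(x'')\le0$, \eqref{eq:ext} gives
\[
r(x')\le\rho V(x')<\rho V(x'')\le\min\{r(\bar x),r(x'')\}.
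\]
This contradicts the single-peakedness of $r$. In particular, $\bar x>t_2$.

{\it Step 2: comparison of shadow prices.} Let $x_2$ minimize $V$ on $[t_1,\bar x]$, and let $x_1$ maximize $V$ on $[t_0,x_2]$. Both are interior points, and $V(x_1)>V(x_2)$. Put $t:=x_2-x_1$. As $V\le V(x_1)$ on $[x_1,x_2]$,
\[
\Delta V(x_1)\le\int_{(t,\infty)}\big(V(x_1+y)-V(x_2)\big)\nu(dy)=\int_0^\infty V'(x_2+s)\,\bar\nu(s+t)\,ds .
\]
Taking $s=0$ in \eqref{eq:DFR} shows that $\bar\nu>0$ everywhere. By \eqref{eq:DFR}, the ratio $\vartheta(s):=\bar\nu(s+t)/\bar\nu(s)\in(0,1]$ is nondecreasing. Let $\bar s:=\bar x-x_2$ and $k(s):=\bar\nu(s)(\vartheta(\bar s)-\vartheta(s))$. By \eqref{eq:fub},
\[
\vartheta(\bar s)\Delta V(x_2)-\Delta V(x_1)\ge\int_0^{\bar s}V'(x_2+s)k(s)\,ds+\int_{\bar s}^\infty V'(x_2+s)k(s)\,ds .
\]
In the last integral both factors are nonpositive. On $[0,\bar s]$ the weight $k$ is nonnegative and nonincreasing. By the second mean value theorem, the first integral equals $k(0)(V(x_2+s_1)-V(x_2))$ for some $s_1\in[0,\bar s]$. This is nonnegative by the choice of $x_2$. Hence $z(x_1)\le z(x_2)^+$, and so $H(z(x_1))\le H(z(x_2))$.

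{\it Step 3: conclusion.} Since $\lambda(x_1)\le\lambda(x_2)$, \eqref{eq:ext} yields $r(x_1)>r(x_2)$. Also $r(x_2)\le\rho V(x_2)<\rho V(\bar x)\le r(\bar x)$. As $x_1<x_2<\bar x$, this is again a contradiction.
\end{proof}

The next lemma supplies counterexamples, both here and in Section \ref{sec:cutoff}.

\begin{lemma}\label{lem:static}
If $\nu$ is not DFR, there is a market in which $V$ is not single-peaked. If $\nu$ is not IFR, there is a market in which $p^*(x_1)=0<p^*(x_2)$ for some $x_1<x_2$. In both cases $\lambda$ is constant, $r$ is smooth and single-peaked, and we may take either $\delta>0$ or $\delta=0$.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:DFR} fails at $(s,s',t)$. Then $\bar\nu(s')>0$, and for $K$ slightly larger than $\bar\nu(s)/\bar\nu(s')$ we have
\[
\bar\nu(s+t)-K\bar\nu(s'+t)>0>\bar\nu(s)-K\bar\nu(s').
\]
Fix any $x_2$ and put $x_1:=x_2-t$. Let $\psi$ be a smooth probability density supported in a short interval $(0,\epsilon')$. Let $r$ vanish on $(-\infty,x_2]$, with $r'(x_2+v)=\psi(v-s)-K\psi(v-s')$. For small $\epsilon'$, the function $r$ is single-peaked and $r(x_3)=1$ for some $x_3>x_2$. Moreover $\Delta r(x_1)>0>\Delta r(x_2)$, by \eqref{eq:fub} and the right-continuity of $\bar\nu$. If $\nu$ is not IFR, the same construction with $K$ slightly smaller than $\bar\nu(s)/\bar\nu(s')$ gives $\Delta r(x_1)<0<\Delta r(x_2)$.

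Now take $\rho=1$, $\lambda\equiv\epsilon$, $\sigma=\epsilon$ and $\delta\in\{0,\epsilon^2\}$, so that $\|\A r\|_\infty=O(\epsilon^2)$. The function $r$ is itself the value function for the profit $r-\A r-\epsilon\bar yH(\Delta r/\bar y)$. By Lemma \ref{lem:basic}(a), $\|V-r\|_\infty=O(\epsilon)$. Thus $z\to\Delta r/\bar y$ uniformly as $\epsilon\downarrow0$, which proves the second assertion.

For the first, note that $V=R_1(r+\epsilon\bar yH(z))$ and $R_1r-r=R_1\A r=O(\epsilon^2)$. Also $R_1h\to h$ pointwise for bounded continuous $h$. Hence $V=r+\epsilon\bar yH(\Delta r/\bar y)+o(\epsilon)$ pointwise, and $V(x_1)>V(x_2)<V(x_3)$ for small $\epsilon$.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:value}
The value function is single-peaked in every market with single-peaked $r$ and nondecreasing $\lambda$ if and only if $\nu$ is DFR. If $\nu$ is DFR and the conditions on $r$ and $\lambda$ hold only on $[\ell,\infty)$, then $V$ has no second rise on $[\ell,\infty)$.
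\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lem:static}. Let $\nu$ be DFR, let $\Pi_n$ be the projection onto $[-n,n]$, and put $r_n(x):=r(\Pi_nx)-|x-\Pi_nx|$. For large $n$, the function $r_n$ inherits the hypothesis on $r$, and $r_n\le C_n-|x|$.

The affine function $cx+c'$ is the value function for the profit $(\rho+\delta)cx+\rho c'-\bar y\lambda H(c)$. Take $c=\pm1/(\rho+\delta)$ and $c'$ large. Lemma \ref{lem:basic}(a) then shows that $V_n(x)\to-\infty$ as $|x|\to\infty$. By Lemma \ref{lem:DFR}, $V_n$ has no second rise on $[\ell,\infty)$. If this holds for every $\ell$, then $V_n$ is single-peaked, because $V_n(-\infty)=-\infty$. Both conclusions pass to the limit by Lemma \ref{lem:basic}(b).
\end{proof}

\section{Oscillation of the Acquisition Price}\label{sec:price}

This section bounds the oscillation of $p^*$ for exponential batches, and then shows that the bound fails for every other law. We compare oscillations as follows.

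\begin{definition}\label{def:zig}
A \emph{zigzag} of $h:\R\to\R$ consists of points $t_0<\dots<t_n$, $n\ge1$, and alternating signs $e_0,\dots,e_n\in\{\pm1\}$ such that $e_i(h(t_i)-h(t_{i+1}))>0$ for $i<n$. We write $h\preceq f$ if, for every zigzag of $h$ and every $\epsilon>0$, there are $y_0<\dots<y_n$ with
\[
e_i\big(f(y_i)-h(t_i)\big)>-\epsilon,\qquad i=0,\dots,n.
\]
\end{definition}

Thus $f$ repeats each zigzag of $h$, with peaks at least as high and troughs at least as low, up to $\epsilon$. In particular, $h$ changes direction at most as often as $f$. If $f$ is single-peaked or has no second rise, the same holds for $h$. The relation is preserved when both sides are composed with a continuous nondecreasing function such as $\hat p$.

If $\nu$ is exponential with rate $\eta=1/\bar y$, then for $u\in C_m$ the average after one jump satisfies
\begin{equation}\label{eq:U}
U:=u+\Delta u,\qquad U'=\eta(U-u)=\eta\,\Delta u .
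\end{equation}

\begin{lemma}\label{lem:nodal}
Let $\nu$ be exponential and let $u$ satisfy \eqref{eq:lin}. Then $U\preceq f$. Moreover, each component $I=(\alpha,\beta)$ of $\{U'<0\}$ has the following properties.
\begin{enumerate}
\item[\rm(a)] For every real $x\in[\alpha,\beta)$ there is $y\in I$ with $f(y)>U(x)$.
\item[\rm(b)] For all $y\in I$, $t>\alpha$ and $c>U(t)$ there is $y'>y$ with $f(y')<c$.
\end{enumerate}
Applying {\rm(a)} and {\rm(b)} to $(-u,-f)$ gives the mirror statements for the components of $\{U'>0\}$.
\end{lemma}

\begin{proof}
(a) If $\alpha$ is finite, it suffices to treat $x=\alpha$, since $U$ decreases on $I$. Put $c:=U(x)$ and suppose that $f\le c$ on $I$. By \eqref{eq:U}, we have $\Delta u<0$ on $I$, and $u=U\le c$ at the finite endpoints of $I$. Lemma \ref{lem:max} gives $u\le c$ on $I$. Hence $(U-c)'\ge\eta(U-c)$ on $I$. As $U(x)=c$, this forces $U\ge c$ on $(x,\beta)$, which contradicts $U'<0$.

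(b) Suppose that $f\ge c$ on $(y,\infty)$, and put $c':=\min\{u(y),c\}$. Lemma \ref{lem:max}, applied to $-u$ on $(y,\infty)$, gives $u\ge c'$ there. Hence $U\ge c'$ on $[y,\infty)$. Since $U(y)<u(y)$, we must have $c'=c$. On $(\alpha,y)$ we have $U>U(y)\ge c$. Thus $U\ge c$ on $(\alpha,\infty)$, which contradicts $U(t)<c$.

Now take a zigzag of $U$ and $\epsilon>0$. For $i<n$, choose $x_i\in(t_i,t_{i+1})$ with $e_iU'(x_i)<0$ and $|U(x_i)-U(t_i)|<\epsilon$. Such a point is given by the mean value theorem, applied just to the right of the last point of $[t_i,t_{i+1}]$ at which $U=U(t_i)$. Let $I_i$ be the component of $\{U'\ne0\}$ that contains $x_i$. Since the signs alternate, $I_0,\dots,I_{n-1}$ are disjoint and ordered from left to right. By (a) or its mirror statement, there are $y_i\in I_i$ with $e_i(f(y_i)-U(x_i))>0$. Finally, apply (b) or its mirror statement to $I_{n-1}$, with $y=y_{n-1}$, $t=t_n$ and $c=U(t_n)-e_n\epsilon$. This provides $y_n$.
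\end{proof}

Suppose that
\begin{equation}\label{eq:steep}
r\text{ is locally Lipschitz},\qquad\lambda\text{ is nondecreasing},\qquad\bar y\operatorname{Lip}(\lambda)<\rho+\delta .
\end{equation}
For a.e.\ $x$, the equation
\begin{equation}\label{eq:myopic}
(\rho+\delta)z^0(x)=r'(x)+\bar y\lambda'(x)H(z^0(x))
\end{equation}
then has a unique root. On the remaining null set, $z^0$ may be defined arbitrarily. The root values a unit of data as if the stock were frozen at $x$: it capitalizes the marginal profit and the surplus from the additional providers that the unit attracts. We call $p^0:=\hat p\circ z^0$ the \emph{myopic price}.

\begin{theorem}[Oscillation theorem]\label{thm:osc}
Let $\nu$ be exponential.
\begin{enumerate}
\item[\rm(i)] Under \eqref{eq:steep}, we have $z\preceq z^0$ and $p^*\preceq p^0$. In particular, if $\lambda$ is constant, $r\in C^1$ and $r'$ is single-peaked, then $z$ and $p^*$ are single-peaked.
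\item[\rm(ii)] Consider any two markets with the same $\rho,\delta,\sigma$, and put
\[
F:=r_1-r_2+\bar y(\lambda_1-\lambda_2)H(z_2).
\]
Suppose that $p_1^*-p_2^*$ has strict alternating signs $e_1,\dots,e_n$ at points $x_1<\dots<x_n$. Then there are $y_0<\dots<y_n$ with $e_i(F(y_i)-F(y_{i-1}))>0$ for $i=1,\dots,n$. In particular, $p_1^*\ge p_2^*$ if $\lambda_1=\lambda_2$ and $r_1-r_2$ is nondecreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $u:=V'$, which belongs to $C^1\cap C_m$. Since $\bar\nu/\bar y$ is the density of $\nu$, \eqref{eq:fub} gives $z=u+\Delta u$. By \eqref{eq:U}, $\bar yz'=\Delta u$. By \eqref{eq:HJB}, $V''$ is locally Lipschitz. Differentiating \eqref{eq:HJB}, we obtain
\[
(\rho+\delta)u=\A u+r'+\bar y\lambda'H(z)+\lambda H'(z)\Delta u\quad\text{a.e.}
\]
We can write $\bar y\lambda'(H(z)-H(z^0))=k\,(z-z^0)$ for a function $k$ with $0\le k\le\bar y\operatorname{Lip}(\lambda)$. Subtracting \eqref{eq:myopic} and using $z=u+\Delta u$ gives
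\[
(\rho+\delta-k)(u-z^0)=\A u+\big(\lambda H'(z)+k\big)\Delta u\quad\text{a.e.}
\]
This is of the form \eqref{eq:lin} with $f=z^0$ and $U=z$. Lemma \ref{lem:nodal} yields $z\preceq z^0$, and hence $p^*\preceq p^0$. For constant $\lambda$ we have $z^0=r'/(\rho+\delta)$.

(ii) The difference $u:=V_1-V_2$ satisfies \eqref{eq:lin} with $\gamma=\rho$, $f=F/\rho$ and $a=\lambda_1\int_0^1H'(z_2+s(z_1-z_2))\,ds$. By \eqref{eq:U}, $U'=z_1-z_2$, and this has the sign $e_i$ at $x_i$. For $1\le i<n$, let $t_i$ maximize $e_iU$ on $[x_i,x_{i+1}]$. Take $t_0$ slightly below $x_1$ and $t_n$ slightly above $x_n$. Then $e_iU(t_{i-1})<e_iU(x_i)<e_iU(t_i)$ for $i=1,\dots,n$, so the points $t_i$ form a zigzag of $U$. The claim follows from $U\preceq F/\rho$. The last assertion is the case $n=1$, $e_1=-1$.
\end{proof}

\begin{remark}
The two parts together describe the effect of a larger pool of providers. Let $\lambda_1>\lambda_2$ be constants, and let $r_1=r_2$ have a continuous single-peaked derivative. Then $F$ is single-peaked by {\rm(i)}. By {\rm(ii)}, $p_1^*$ crosses $p_2^*$ at most once, and only from above.
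\end{remark}

For the converse we use three classical facts.
\begin{enumerate}
\item[(F1)] A nondegenerate law has a log-concave density if and only if its convolution with every unimodal law is unimodal (\citealp{I56}). Unimodality passes to weak limits. Hence so does log-concavity, if the limit is nondegenerate.
\item[(F2)] If the transforms $\int e^{st}Q_n(dt)$ of positive measures on $[0,\infty)$ converge to a finite limit for every $s<0$, then the limit is the transform of a positive measure on $[0,\infty)$ (\citealp[Section XIII.1]{F71}).
\item[(F3)] If such a transform agrees on $(-\infty,0)$ with a function that is real-analytic on $(-\infty,s_1)$, then it is finite and agrees with that function on $(-\infty,s_1)$. This is Landau's theorem (\citealp[Section II.5]{W41}).
\end{enumerate}

Given $\rho,a,\theta>0$, define
\begin{equation}\label{eq:Z}
\xi_t:=\sqrt2\,W_t-\theta t+\sum_{i\le N_t}Y_i,\qquad Z:=Y_{\rm e}+\xi_\tau .
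\end{equation}
Here $N$ is a Poisson process with rate $a$, the $Y_i$ have law $\nu$, $Y_{\rm e}$ has density $\bar\nu/\bar y$, and $\tau$ is exponential with rate $\rho$. All of these, together with $W$, are independent. The first step of the next proof uses the link between geometric sums and renewal densities, which is familiar from reliability theory (cf.\ \citealp{S88,Y11}).

\begin{lemma}\label{lem:rigid}
If $Z$ has a log-concave density for all $\rho,a,\theta>0$, then $\nu$ is exponential.
\end{lemma}

\begin{proof}
Letting $\rho\to\infty$ and using (F1), we see that $Y_{\rm e}$ has a log-concave density. So $M(s):=\E e^{sY_{\rm e}}$ is finite near $0$. Note that $\E e^{sY_1}-1=\bar ysM(s)$. Put $\eta:=1/\bar y$.

{\it Step 1: a family of nondecreasing renewal densities.} Fix $\theta>0$. Let $k$ be the density of the sum of $Y_{\rm e}$ and an independent exponential variable with rate $\theta$. It is bounded and continuous, and its transform is $\chi(s)=\theta M(s)/(\theta-s)$. For $\pi\in(0,1)$, let $S$ have density $(1-\pi)\sum_{n\ge1}\pi^{n-1}k^{*n}$, and take $a=\pi\theta/\bar y$ in \eqref{eq:Z}. There is $s_0>0$ such that $\theta-s-\pi\theta M(s)>0$ on $(0,s_0)$. For such $s$, as $\rho\downarrow0$,
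\[
\frac{\E e^{sZ}}{\rho}=\frac{M(s)}{\rho+s(\theta-s-\pi\theta M(s))}\longrightarrow\frac{\E e^{sS}}{(1-\pi)\theta s}=\frac1{(1-\pi)\theta}\int_\R e^{sx}\,\Pp(S>x)\,dx .
\]
Tilt the law of $Z$ by $e^{s_0x/2}$ and normalize. The tilted laws are log-concave, and their moment generating functions converge near $0$. So they converge weakly to the law with density proportional to $e^{s_0x/2}\Pp(S>x)$. By (F1), $\Pp(S>x)$ is log-concave. Therefore
\[
x\mapsto\frac{\sum_{n\ge1}\pi^{n-1}k^{*n}(x)}{\Pp(S>x)}
\]
is nondecreasing. As $\pi\uparrow1$ the denominator tends to $1$. Hence the renewal density $\sum_{n\ge1}k^{*n}$, which is finite and continuous, is nondecreasing.

Write this density as $\theta Q_\theta([0,x])$ for a positive measure $Q_\theta$. For $s<0$,
\begin{equation}\label{eq:G}
G_\theta(s):=\int e^{st}Q_\theta(dt)=\frac{-s\chi(s)}{\theta(1-\chi(s))}=\frac{B(s)}{B(s)+\theta-s},\qquad B(s):=\frac{sM(s)}{M(s)-1}.
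\end{equation}
Since $\theta G_\theta\to B$ as $\theta\to\infty$, (F2) gives $B(s)=\int e^{st}\Gamma(dt)$ for a positive measure $\Gamma$ on $[0,\infty)$. Its atom at zero is $\Gamma(\{0\})=B(-\infty)=\bar\nu(0+)/\bar y=\eta$. From now on $B$ denotes this transform, and $\zeta:=\sup\{s:B(s)<\infty\}$. The function $sM(s)/(M(s)-1)$ is analytic at $0$, so $\zeta>0$ by (F3).

{\it Step 2: $\zeta=\infty$.} Suppose that $\zeta<\infty$, and choose $\theta>0$ with $\zeta-\eta<\theta<\zeta$. Since $B\ge\eta$, we have $B(s)+\theta-s>0$ on $(-\infty,\zeta)$. By (F3), the identity $G_\theta=B/(B+\theta-s)$ holds on that interval. In particular $G_\theta(\theta)=1$, so $P(dt):=e^{\theta t}Q_\theta(dt)$ is a probability measure. Its tail $\bar P(t):=P((t,\infty))$, $t\ge0$, satisfies
\[
\int_0^\infty e^{st}\bar P(t)\,dt=\frac{G_\theta(\theta+s)-1}{s}=\frac{G_\theta(\theta+s)}{B(\theta+s)},\qquad s<0 .
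\]
By uniqueness of Laplace transforms, $P$ has the density $t\mapsto\int_{[0,t]}\bar P(t-v)e^{\theta v}\Gamma(dv)$. This density is at least $\eta\bar P(t)$, and so $\bar P(t)\le e^{-\eta t}$. For every $s<\eta$, Tonelli's theorem now gives
\[
B(\theta+s)\int_0^\infty e^{st}\bar P(t)\,dt=\int e^{st}P(dt)<\infty .
\]
The integral on the left is positive. Hence $\zeta\ge\theta+\eta>\zeta$, a contradiction.

{\it Step 3: conclusion.} Suppose that $\Gamma((0,\infty))>0$. Then $B(s)$ grows at least exponentially as $s\to\infty$, so for large $\theta$ we have $B(s)+\theta-s>0$ on $\R$. By (F3), $G_\theta=B/(B+\theta-s)$ on $\R$. Thus $G_\theta(s)>1$ for $s>\theta$, while $G_\theta(s)\to1$ as $s\to\infty$. This is impossible, because $G_\theta$ is nondecreasing. Therefore $B\equiv\eta$, and \eqref{eq:G} gives $M(s)=\eta/(\eta-s)$. Hence $\bar\nu(y)=e^{-\eta y}$.
\end{proof}

\begin{theorem}[Converse]\label{thm:converse}
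If $\nu$ is not exponential, there is a market with $\delta>0$, constant $\lambda$ and smooth $r$ in which $r'$ and $p^0$ are single-peaked but $p^*$ is not.
\end{theorem}

\begin{proof}
Suppose that there is no such market. We verify the hypothesis of Lemma \ref{lem:rigid}. Fix $\rho,a,\theta>0$, and fix $c>0$ such that $\hat p$ is strictly increasing near $c$. Let $\psi$ be a smooth, compactly supported, single-peaked probability density, with distribution function $\Psi$. For $\delta>0$ and $\epsilon\ge0$, consider the market with
\[
\sigma=\sqrt2,\qquad\lambda\equiv a/H'(c),\qquad r_\epsilon(x)=(\rho+\delta)cx+\epsilon\Psi(x-\theta/\delta).
\]
Here $r_\epsilon'$ and the myopic price are single-peaked, and hence so is $p_\epsilon^*$.

For $\epsilon=0$ the value function is $V_0(x)=cx+\bar y\lambda H(c)/\rho$. By Lemma \ref{lem:basic}(a), $u_\epsilon:=(V_\epsilon-V_0)/\epsilon$ is bounded by $1/\rho$. So $z_\epsilon=c+\epsilon\Delta u_\epsilon/\bar y$ tends to $c$ uniformly as $\epsilon\downarrow0$. By the choice of $c$, the function $\Delta u_\epsilon$ is therefore single-peaked for small $\epsilon$. Subtracting the two HJB equations and using $H\in C^1$, we get
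\[
\rho u_\epsilon=\A u_\epsilon+a\Delta u_\epsilon+\Psi(\cdot-\theta/\delta)+o(1),\qquad\text{uniformly on }\R .
\]
By It\^o's formula, $\rho u_\epsilon(x+\theta/\delta)$ converges uniformly in $x$ to
\[
h_\delta(x):=\E\,\Psi\Big(e^{-\delta\tau}x+\int_0^\tau e^{-\delta(\tau-s)}d\xi_s\Big).
\]
Hence $\Delta h_\delta$ is single-peaked. As $\delta\downarrow0$, $h_\delta$ converges boundedly and pointwise to $h(x):=\E\Psi(x+\xi_\tau)$. So $\Delta h$ is single-peaked too, and by \eqref{eq:fub} it equals $\bar y\,\E\psi(\cdot+Z)$.

Thus the convolution of $\psi$ with the law of $-Z$ is unimodal. Every unimodal law is a weak limit of laws with such densities $\psi$. By (F1), $Z$ has a log-concave density. Lemma \ref{lem:rigid} shows that $\nu$ is exponential, a contradiction.
\end{proof}

\begin{remark}
The proof lets $\rho$ be small, so the counterexample need not satisfy the lower bound on $\rho$ imposed by \citet{BYH26}. The profit can be given a finite peak. It suffices to bend $r'$ down to a negative constant far to the right and to use Lemma \ref{lem:basic}{\rm(b)}.
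\end{remark}

\section{Optimality of Cut-off Policies}\label{sec:cutoff}

We say that a market \emph{has a cut-off} if $\{p^*>0\}=(-\infty,x^*)$ for some $x^*\in[-\infty,\infty]$. Without a cut-off, the platform refuses all data at some stock level although it buys at a higher one. The batch laws that rule this out depend on whether data depreciate.

\begin{theorem}\label{thm:cutoff}
\begin{enumerate}
\item[\rm(i)] Every market with $\delta>0$ and single-peaked $r$ has a cut-off if and only if $\nu$ is exponential.
\item[\rm(ii)] Every market with $\delta=0$ and single-peaked $r$ has a cut-off if and only if $\nu$ is IFR.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:static}, the IFR property is necessary in both parts. A market has no cut-off exactly when $\{z>0\}$ has a component $I=(\alpha,\beta)$ with $\alpha$ finite. In Steps 1 and 2 we assume that such a component exists and derive a contradiction.

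{\it Step 1: sufficiency in {\rm(i)}.} The function $u=V$ satisfies \eqref{eq:lin} with $\gamma=\rho$, $f=r/\rho$ and $a=\lambda\int_0^1H'(sz)\,ds$. Here $U'=z=\eta(U-V)$. By Lemma \ref{lem:nodal}, $U$ is single-peaked, so $z\ge0$ on $(-\infty,\beta)$. Hence $z(\alpha)=z'(\alpha)=0$ and $z''(\alpha)\ge0$. As $z'=\eta(z-V')$, this means that $V'(\alpha)=0$ and $V''(\alpha)\le0$. By \eqref{eq:HJB},
\[
r(\alpha)\ge\rho V(\alpha)=\rho U(\alpha).
\]
The mirror statement of Lemma \ref{lem:nodal}(a) gives $y\in I$ with $r(y)<\rho U(\alpha)$. That of (b), with $t\in I$ and $c=U(\alpha)$, gives $y'>y$ with $r(y')>\rho U(\alpha)$. So $r(\alpha)>r(y)<r(y')$, a contradiction.

{\it Step 2: sufficiency in {\rm(ii)}.} Put $D:=\Delta V$ and $\phi:=\bar y\lambda H(z)$, so that $0\le\phi\le\bar\lambda D^+$. Since $\delta=0$, we have $V''\in C_m$, and $\Delta$ commutes with $\A$. Thus
\begin{equation}\label{eq:D}
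\rho D-\tfrac12\sigma^2D''=\Delta r+\Delta\phi .
\end{equation}
Let $O:=\{x>\alpha:D(x)>0\}$. An IFR law has exponential moments, so $\varrho(s):=\int(e^{sy}-1)\nu(dy)\to0$ as $s\downarrow0$. Take $s>0$ small. Integration by parts on each component of $O$ gives $\int_Oe^{-sx}D''dx\le s^2\int_Oe^{-sx}D\,dx$. Since $\phi$ vanishes on $(\alpha,\infty)\setminus O$, Fubini's theorem gives $\int_Oe^{-sx}\Delta\phi\,dx\le\varrho(s)\int_Oe^{-sx}\phi\,dx$. Hence
\[
\int_Oe^{-sx}\Delta r\,dx\ge\big(\rho-\tfrac12\sigma^2s^2-\bar\lambda\varrho(s)\big)\int_Oe^{-sx}D\,dx>0 .
\]
So $\Delta r(x')>0$ for some $x'>\alpha$, and any mode $x_0$ of $r$ exceeds $x'$.

We now use the classical single-crossing argument for IFR laws (\citealp{K68}). Let $x<x'$. The ratio $\vartheta(v):=\bar\nu(v-x)/\bar\nu(v-x')$ is nonincreasing in $v\ge x'$, with the conventions $0/0=0$ and $\vartheta(\infty)=0$. By \eqref{eq:fub},
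\[
\Delta r(x)\ge\int_{x'}^\infty\vartheta(v)\,\bar\nu(v-x')\,dr(v)\ge\vartheta(x_0)\Delta r(x')\ge0 .
\]
By \eqref{eq:D}, it follows that $\frac12\sigma^2D''\le\rho D+\bar\lambda D^+$ on $(-\infty,x')$. Lemma \ref{lem:max}, with $u=-D$, $\gamma=\rho$ and $a=0$, shows that $\{D<0\}$ has no component in $(-\infty,\alpha)$. Hence $D(\alpha)=D'(\alpha)=0$. Gronwall's inequality then gives $D=0$ just to the right of $\alpha$, a contradiction.

{\it Step 3: necessity in {\rm(i)}.} It remains to treat an IFR law that is not exponential. Then there are $s,t>0$ with $\bar\nu(s+t)<\bar\nu(s)\bar\nu(t)$. Put $\vartheta_0:=\bar\nu(s+t)/\bar\nu(s)$, so that $\vartheta_0<\bar\nu(t)$. By the IFR property, $\bar\nu(s'+t)\le\vartheta_0\bar\nu(s')$ for all $s'\ge s$. Let $x_0:=s/2$, $x_2:=-s/2$ and $x_1:=x_2-t$. Take $\delta=1$, and take $\rho$ so small that
\[
\vartheta_1:=\bar\nu(t)-1+(x_2/x_1)^\rho>\vartheta_0 .
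\]
Let $R^0h(x):=\int_0^\infty e^{-\rho v}h(xe^{-v})\,dv$. If $h$ is bounded and Lipschitz, then $R_\rho h\to R^0h$ uniformly as $\sigma\downarrow0$.

Choose a bounded Lipschitz function $r$ that vanishes on $(-\infty,x_0]$ and is strictly increasing on $[x_0,\infty)$. It is single-peaked, and $R^0r$ has the same properties. By \eqref{eq:fub}, the function $A:=\Delta R^0r$ satisfies $A(x_2)>0$ and $A(x_1)\le\vartheta_0A(x_2)$. Pick $K$ with $\vartheta_0A(x_2)/\vartheta_1<K<A(x_2)$. Then pick $\epsilon\in(0,t)$ such that $A>K$ on $J:=[x_2-\epsilon,x_2]$.

Let $\phi\ge0$ be smooth and supported in $J$, with $\int|v|^{\rho-1}\phi(v)\,dv=|x_2|^\rho$. For $x<0$ we have $R^0\phi(x)=|x|^{-\rho}\int_x^0|v|^{\rho-1}\phi(v)\,dv$. Hence $0\le R^0\phi\le1$, $R^0\phi=0$ on $[x_2,\infty)$, and $R^0\phi(x_1)=(x_2/x_1)^\rho$. So $\Delta R^0\phi\ge-1$ everywhere, and $\Delta R^0\phi(x_1)\le-\vartheta_1$. It follows that $\Delta R^0(r+K\phi)$ is positive on $J$ and negative at $x_1$. For small $\sigma$, the same is true of $\Delta u$, where $u:=R_\rho(r+K\phi)$.

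Finally, define $\lambda:=K\phi/(\bar yH(\Delta u/\bar y))$ on $J$ and $\lambda:=0$ elsewhere. This function is bounded and Lipschitz, and $u$ solves \eqref{eq:HJB}. By Lemma \ref{lem:basic}, $u=V$, and so $p^*(x_1)=0<p^*(x_2)$.
\end{proof}

\begin{remark}
Step 3 uses a nonmonotone intensity and negative stock levels, both of which the model allows. We do not determine the exact class of laws in {\rm(i)} when $\lambda$ is required to be nondecreasing. The counterexamples of Lemma \ref{lem:static}, however, have constant $\lambda$ and can be placed at positive stock levels. Hence, even among markets with constant $\lambda$ and single-peaked $r$, only the exponential law guarantees both a single-peaked value function and a cut-off.
\end{remark}

\section{Application to the Benchmark Example}\label{sec:example}

We return to the specification in Section 5 of \citet{BYH26}. Batches are exponential with rate $\eta$, and willingness to pay is exponential with rate $\alpha_2$. Furthermore,
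\begin{gather*}
\lambda(x)=\min\{M^{\rm dp},L^{\rm dp}x^++l^{\rm dp}\},\qquad\lambda^{\rm c}(x)=L^{\rm c}x^++l^{\rm c},\\
g(x)=\Lambda\Big(1-\frac{1-\epsilon_0}{1+k_1x^+}\Big),\qquad\Phi(x)=\phi_0+\phi_1x+\phi_2x^2 .
\end{gather*}
The parameters are positive, with $\epsilon_0<1$ and $M^{\rm dp}>l^{\rm dp}$. We also allow $\phi_1=0$. Put $C:=\Lambda/(e\alpha_2)$. Then $r'(x)=-\phi_1-2\phi_2x$ for $x<0$, and
\[
r'(x)=C\Big(L^{\rm c}-\frac{(1-\epsilon_0)(L^{\rm c}-l^{\rm c}k_1)}{(1+k_1x)^2}\Big)-\phi_1-2\phi_2x,\qquad x>0 .
\]
This expression is concave if $L^{\rm c}\ge l^{\rm c}k_1$ and decreasing otherwise. In either case it is single-peaked on $[0,\infty)$, with a finite mode $x_r\ge0$. The provider intensity saturates at $x_M:=(M^{\rm dp}-l^{\rm dp})/L^{\rm dp}$.

$\bullet$ \textbf{Value function and cut-off:} If $r'(0+)\ge0$, then $r$ is single-peaked on $[0,\infty)$. By Theorem \ref{thm:value}, $V$ has no second rise there. If $\phi_1=0$, then $r$ is single-peaked on $\R$. In that case $V$ is single-peaked and the market has a cut-off, for all values of the other parameters.

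$\bullet$ \textbf{Acquisition price:} Suppose that $L^{\rm dp}<\eta(\rho+\delta)$ and $x_r\le x_M$. The root of \eqref{eq:myopic}, taken with right derivatives, is nondecreasing in both $r'(x)$ and $\lambda'(x)$. So $z^0$ decreases on $(-\infty,0)$ and is single-peaked on $[0,\infty)$. By Theorem \ref{thm:osc}(i), $p^*$ has no second rise: once it has risen and begun to fall, it never rises again.

For the values in Table 1 of \citet{BYH26}, we have $x_M=0.9$ and $(1+x_r)^3=\max\{1,38C(1-\epsilon_0)\}$, where $38C<7.46$. That table does not report $\eta$, $\epsilon_0$, $\phi_0$ or $\phi_1$. Both of our conditions hold whenever $\eta\ge1/3$ and $\epsilon_0\ge0.09$.

$\bullet$ \textbf{Spillover:} Raising $L^{\rm c}$ adds a nondecreasing function to $r$. By Theorem \ref{thm:osc}(ii), it weakly raises $p^*$ at every stock level. Raising $k_1$ to $k_1'$ adds a function that vanishes for $x\le0$, and whose derivative for $x>0$ has the sign of
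\[
l^{\rm c}+2L^{\rm c}x+\big(L^{\rm c}(k_1+k_1')-l^{\rm c}k_1k_1'\big)x^2 .
\]
So $p^*$ weakly rises everywhere if $L^{\rm c}(k_1+k_1')\ge l^{\rm c}k_1k_1'$, which covers the values plotted in that paper. Otherwise the new price curve crosses the old one at most once, from above. The same single-crossing conclusion holds when $\phi_2$ is raised, since $-x^2$ is single-peaked.

These results show that the distribution of batch sizes, and not only their mean, matters for a platform's strategy. With exponential batches and under \eqref{eq:steep}, the primitives bound the turning points of the optimal bid without any need to solve the HJB equation. With any other batch law, a single-peaked marginal profit no longer ensures that a decline in the optimal bid marks the end of the growth phase.

\end{document}
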